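\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\wgt}{\mathsf{wgt}}
\newcommand{\guard}{\mathsf{guard}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Valid}{\mathsf{Valid}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}

\title{A Short Proof of the Space Bounds\\ for Timed Network Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Space Bounds for Timed Network Congestion Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a timed network congestion game, players cross a graph whose edges are open
at prescribed integer dates, and pay for the time they spend in each vertex
according to how crowded it is. For non-blind strategies and binary-encoded
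inputs, Goeminne, Markey and Sankur showed that exponential space suffices to
decide whether some Nash equilibrium meets given cost constraints, and to
compute the social optimum and the prices of anarchy and stability. They
obtained polynomial space for the social optimum of symmetric games.

We give a short, self-contained proof of their theorem. The definition of a Nash
equilibrium is unfolded into a single recursion, in the manner of Brenguier's
deviator game, and a symmetry between late dates makes this recursion finitely
branching. No simulation between games and no punishment values are needed.
We also obtain the social optimum in polynomial space for asymmetric games.
\end{abstract}

\section{Introduction}

\paragraph{Network congestion games} describe selfish users who route themselves
through a shared graph, where a resource becomes more expensive as more of them
use it~\cite{Ros73}. The loss due to selfishness is measured by comparing the
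total cost of a Nash equilibrium with the least possible total cost, called the
social optimum. The worst equilibrium gives the \emph{price of
anarchy}~\cite{KP09}, and the best one the \emph{price of
stability}~\cite{ADK04}.

\paragraph{Timed network games.}
Two users hinder each other only if they need a resource at the same moment.
Hoefer \emph{et al.}~\cite{HMRT11} model this with time-dependent costs. In the
games of Avni, Guha and Kupferman~\cite{AGK17,AGK18}, edges carry timing
constraints and players pay for waiting in vertices. In these models, a strategy
is a route fixed in advance.

\paragraph{Non-blind strategies.}
Bertrand \emph{et al.}~\cite{BMSS20} let the players react to each other's
moves. Goeminne, Markey and Sankur~\cite{GMS22} brought such \emph{non-blind}
strategies to timed network games with discrete time. Their main
result~\cite[Theorem~4]{GMS22} places the constrained existence of a Nash
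equilibrium, and the threshold problems for both prices, in \EXPSPACE. It places
the threshold problem for the social optimum in \PSPACE{} when all players share
their source and target, and in \EXPSPACE{} otherwise.

Their treatment of equilibria, the only one we know of for this model, has four
stages. The infinite game is cut down to a finite one, with simulations in both
directions. A transfer theorem carries equilibria along these simulations. The
outcomes of equilibria are then characterized by the \emph{punishment values}
that a coalition can enforce against a deviator. Finally, these values are
computed by solving weighted zero-sum games on a counting abstraction.

\paragraph{Our contributions.}
We reprove the whole theorem in the same model, and replace the four stages by
two short arguments. First, the statement ``$x$ is the cost profile of a Nash
equilibrium'' unfolds, round by round, into an alternating formula over the
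original game (Proposition~\ref{prop:char}). Second, all dates beyond a
bound~$K$ are interchangeable within a round, so two of them are enough
(Lemma~\ref{lem:dates}). The algorithm is the depth-first evaluation of this
formula.

For the social optimum, one counting argument replaces the separate symmetric
and asymmetric algorithms, and improves the asymmetric bound to \PSPACE. The only
external result we use is Savitch's theorem that
$\textsf{NPSPACE}=\PSPACE$~\cite{Sav70}. In particular, we do not use the
statement that equilibria always exist~\cite[Theorem~10]{GMS22}; the appendix
gives an asymmetric game that has none.

\paragraph{Related works.}
Our recursion is a finite-horizon form of Brenguier's \emph{deviator
game}~\cite[Section~4]{Bre16}, a relative of the \emph{suspect game}
of~\cite{BBMU15}. In that game, one side suggests actions, the other chooses the
actions actually played, and the players who disobey are recorded. The idea of
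Proposition~\ref{prop:char} is thus Brenguier's; we give a full proof for our
setting, where states and actions are infinitely many. For the approach through
punishment values, see also~\cite{KLST12,AAB18,BMSS20}.

The bound~$K$ and the argument for Lemma~\ref{lem:bound} come from~\cite{GMS22}.
Counting players per vertex is done in~\cite{BMSS20,GMS22}; we count them per
vertex and target. Renaming values that are only tested for equality, and
evaluating quantifiers depth first, are standard techniques.

\section{Preliminaries}

\subsection{Timed network congestion games}\label{sec:model}

We recall the model of~\cite{GMS22}.

\paragraph{Timed network game.}
A \emph{timed network} is a finite directed graph $(V,E)$ in which every
vertex~$v$ has a non-decreasing weight function
$\wgt(v)\colon\N_{>0}\to\N_{>0}$, and every edge~$e$ has a set
$\guard(e)\subseteq\N$, given as a finite union of possibly unbounded intervals.
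The edge~$e$ is \emph{available} at the dates in $\guard(e)$. A
\emph{trajectory} is a sequence $(v_0,d_0)\dots(v_l,d_l)$ with $d_0<\dots<d_l$
in which each $(v_{j-1},v_j)$ is an edge available at date~$d_j$.

A \emph{timed network game} (TNG) adds $n$ players, where Player~$i$ has a
source~$\src_i$ and a target~$\tgt_i$ in~$V$. It is \emph{symmetric} if this
pair does not depend on~$i$. As in~\cite[Remark~2]{GMS22}, every TNG is required
to satisfy two conditions:
\begin{description}
\item[(A1)] for each~$i$, some trajectory leads from $(\src_i,0)$ to~$\tgt_i$;
\item[(A2)] for each vertex~$v$ and date~$d$, some edge leaving~$v$ is available
at a date greater than~$d$.
\end{description}

\paragraph{Encoding.}
All numbers, including~$n$, are written in binary. The objectives may be listed
player by player, or given by a table $V^2\to\N$ of multiplicities, in which case
the players are numbered in the order of the table. No format for weight
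functions is fixed in~\cite{GMS22}. We allow any format in which $\wgt(v)(k)$,
for $k\le n$, has polynomially many bits and can be computed in polynomial
space, such as the piecewise-affine functions of~\cite{BMSS20}.

\paragraph{Plays and histories.}
A \emph{timed configuration} $(c,d)$ consists of a map
$c\colon\{1,\dots,n\}\to V$ and a date~$d$. Initially $c(i)=\src_i$ and $d=0$.
In a \emph{round} from $(c,d)$, each Player~$i$ picks an action $a_i=(v_i,d_i)$
such that $d_i>d$ and $(c(i),v_i)$ is an edge available at~$d_i$. Such a vector
$a=(a_i)_i$ is \emph{valid}; one exists by~(A2). The date becomes
$d'=\min_i d_i$. Each player with $d_i=d'$ moves to~$v_i$, and the others stay
where they are.

A \emph{history} is a finite sequence of successively valid vectors from the
initial timed configuration, and a \emph{play} is an infinite one. The
\emph{date} of a history~$h$ is that of its last timed configuration. We write
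$\Valid(h)$ for the set of vectors valid after~$h$, $hb$ for the extension
of~$h$ by $b\in\Valid(h)$, and $\varepsilon$ for the empty history.

\paragraph{Cost functions.}
In the round above, a player who is in vertex~$v$ and has not yet visited their
target pays $(d'-d)\cdot\wgt(v)(|c^{-1}(v)|)$, which is at least $d'-d$. Players
who have visited their targets pay nothing, but they keep playing and still
count in the load $|c^{-1}(v)|$. For a history or play~$\rho$, $\cost_i(\rho)$
is the total paid by Player~$i$; it is $+\infty$ on a play where that player
never visits~$\tgt_i$. The \emph{cost profile} of~$\rho$ is
$\cost(\rho)=(\cost_i(\rho))_i$, and its \emph{social welfare} is
$\sum_i\cost_i(\rho)$.

\paragraph{Strategies, social optima and Nash equilibria.}
A \emph{strategy profile}~$\sigma$ maps each history~$h$ to a vector
$\sigma(h)\in\Valid(h)$. Its $i$-th component~$\sigma_i$ is the \emph{strategy}
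of Player~$i$, and $(\sigma_{-i},\tau_i)$ denotes~$\sigma$ with that component
replaced by~$\tau_i$. The \emph{outcome} $\langle\sigma\rangle$ is the play that
follows~$\sigma$ in every round. The \emph{social optimum}~$\SO$ is the least
social welfare of an outcome, or equivalently of a play. A profile~$\sigma$ is a
\emph{Nash equilibrium with cost profile~$x$} if
\begin{equation}\label{eq:NE}
\cost(\langle\sigma\rangle)=x
\quad\text{and}\quad
\cost_i(\langle\sigma_{-i},\tau_i\rangle)\ge x_i
\ \text{ for all $i$ and all $\tau_i$.}
\end{equation}

\subsection{Studied problems}

The \emph{price of anarchy} is the largest social welfare of the outcome of a
Nash equilibrium, divided by~$\SO$. The \emph{price of stability} is defined
with the smallest one. Both are undefined if there is no equilibrium or if
$\SO=0$. Our algorithm recognizes these two cases, so any convention may be
adopted for them. Each problem below takes a TNG as part of its input.

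\begin{problem}[Constrained social welfare]\label{pb:SW}
For a given $y\in\N$, decide whether $\SO\le y$.
\end{problem}

\begin{problem}[Constrained existence of a Nash equilibrium]\label{pb:NE}
For a given system of linear constraints in $n$ variables, decide whether the
cost profile of some Nash equilibrium satisfies it.
\end{problem}

\begin{problem}[Constrained price of anarchy and stability]\label{pb:price}
For a given $y\in\mathbb{Q}$, decide whether the price of anarchy (or of
stability) is at most~$y$.
\end{problem}

\begin{theorem}\label{thm:main}
For TNGs as defined and encoded in Section~\ref{sec:model}, symmetric or not,
Problem~\ref{pb:SW} is in \PSPACE, and Problems~\ref{pb:NE} and~\ref{pb:price}
are in \EXPSPACE.
\end{theorem}

\section{Existence and computation of Nash equilibria}\label{sec:NE}

In this section, we show how to enumerate the cost profiles of all Nash
equilibria. The algorithm has to allow for the possibility that there are none:

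\begin{proposition}\label{prop:none}
Some asymmetric two-player TNG has no Nash equilibrium.
\end{proposition}

\noindent
The example is in Appendix~\ref{app:none}. It plays no part in the proof of
Theorem~\ref{thm:main}.

\subsection{A finite horizon}

Let $M$ be the largest integer in the guards, so that the same edges are
available at all dates greater than~$M$. Put
\[
\kappa=\max_{v\in V}\wgt(v)(n)
\qquad\text{and}\qquad
K=\kappa\cdot(M+|V|).
\]
Then $K>M$, and $K$ is at most exponential in the size of the input.

\begin{lemma}\label{lem:bound}
Each player has a strategy that costs them at most~$K$, whatever the others do.
Hence $\SO\le nK$, and the cost profile of every Nash equilibrium lies in
$\{0,\dots,K\}^n$.
\end{lemma}

\begin{proof}
Take a trajectory given by~(A1). The edges it uses after date~$M$ are available
at all dates after~$M$. Remove the cycles from this part and reschedule it at
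dates $M+1,M+2,\dots$; the target is now reached by date $M+|V|$. The player
follows this trajectory by proposing its next step until that step is executed.
A round in which it is not executed ends before the proposed date, so the
proposal can be repeated, and there are only finitely many such rounds. Each
time unit costs at most~$\kappa$.\qed
\end{proof}

Call a history \emph{short} if its date is at most~$K$. Call $hb$
\emph{terminal} if $h$ is short and $hb$ is not. Dates increase strictly, so
every play has exactly one terminal prefix, and this prefix has at most $K+1$
rounds. From now on, fix $x\in\{0,\dots,K\}^n$.

\begin{lemma}\label{lem:sign}
Let $hb$ be the terminal prefix of a play~$\rho$. For each~$i$, the differences
$\cost_i(hb)-x_i$ and $\cost_i(\rho)-x_i$ have the same sign (negative, zero or
positive), and this sign is determined by~$h$.
\end{lemma}

\begin{proof}
If Player~$i$ has visited $\tgt_i$ by the end of~$h$, both costs equal
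$\cost_i(h)$. Otherwise Player~$i$ pays in every round of~$hb$, so both costs
are at least the date of~$hb$, which exceeds $K\ge x_i$.\qed
\end{proof}

\subsection{Existence of a Nash equilibrium with given costs}

For action vectors $a$ and~$b$, let $\Dev(a,b)=\{i\mid a_i\ne b_i\}$. We think
of~$a$ as prescribed and of~$b$ as actually played. We define a predicate
$\Win_x(h,D)$, in which $D$ stands for the set of players who have disobeyed so
far. For terminal~$h$,
\begin{equation}\label{eq:leaf}
\Win_x(h,D)\iff
\bigl(D=\emptyset\Rightarrow\cost(h)=x\bigr)\wedge
\bigwedge_{i}\bigl(D\subseteq\{i\}\Rightarrow\cost_i(h)\ge x_i\bigr).
\end{equation}
For short~$h$, by backward induction on the date,
\begin{equation}\label{eq:rec}
\Win_x(h,D)\iff
\exists a\in\Valid(h)\ \forall b\in\Valid(h).\
\Win_x\bigl(hb,\,D\cup\Dev(a,b)\bigr).
\end{equation}
Costs, valid vectors and the effect of a round depend on~$h$ only through its
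sequence of timed configurations. The same is therefore true of $\Win_x(h,D)$.

\begin{proposition}\label{prop:char}
There is a Nash equilibrium with cost profile~$x$ if, and only if,
$\Win_x(\varepsilon,\emptyset)$ holds.
\end{proposition}

\begin{proof}
For a profile~$\sigma$, define $D_\sigma(\varepsilon)=\emptyset$ and
$D_\sigma(hb)=D_\sigma(h)\cup\Dev(\sigma(h),b)$. Then $D_\sigma(h)=\emptyset$
exactly when $h$ is a prefix of~$\langle\sigma\rangle$. Likewise,
$D_\sigma(h)\subseteq\{i\}$ exactly when $h$ is a prefix of
$\langle\sigma_{-i},\tau_i\rangle$ for some~$\tau_i$ (let $\tau_i$ copy the
actions of Player~$i$ in~$h$). So, by Lemma~\ref{lem:sign}
and~\eqref{eq:leaf}, condition~\eqref{eq:NE} is equivalent to
\begin{equation}\label{eq:all}
\Win_x(h,D_\sigma(h))\quad\text{for every terminal }h.
\end{equation}

Suppose that $\sigma$ satisfies~\eqref{eq:all}. Backward induction, with the
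witness $a=\sigma(h)$ in~\eqref{eq:rec}, gives $\Win_x(h,D_\sigma(h))$ for every
short~$h$, and in particular for $h=\varepsilon$.

Conversely, suppose that $\Win_x(\varepsilon,\emptyset)$ holds. Define~$\sigma$
on short histories in order of length, maintaining $\Win_x(h,D_\sigma(h))$: let
$\sigma(h)$ be a witness~$a$ for this statement in~\eqref{eq:rec}, so that the
invariant passes to every~$hb$. On all other histories, let $\sigma$ choose any
valid vector. Then $\sigma$ satisfies~\eqref{eq:all}.\qed
\end{proof}

\subsection{Computation of the cost profiles of Nash equilibria}

The quantifiers in~\eqref{eq:rec} range over infinite sets. However, the exact
value of a date beyond~$K$ matters only in the test $a_i\ne b_i$, and two values
suffice for that test.

\begin{lemma}\label{lem:dates}
The equivalence~\eqref{eq:rec} remains true if the dates in~$a$ are required to
be at most $K+1$, and those in~$b$ at most $K+2$.
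\end{lemma}

\begin{proof}
Fix a short~$h$ and a set~$D$, and write $F(a,b)$ for
$\Win_x(hb,D\cup\Dev(a,b))$. Let $\pi=(\pi_i)_i$ be a tuple of permutations
of~$\N$ that fix each of $0,\dots,K$. It acts on action vectors by applying
$\pi_i$ to the date proposed by Player~$i$. Since $h$ is short and $K>M$, it
permutes $\Valid(h)$. We claim that
\[
F(\pi a,\pi b)\iff F(a,b).
\]
Indeed, $\Dev(\pi a,\pi b)=\Dev(a,b)$. If some date in~$b$ is at most~$K$, then
$b$ and~$\pi b$ lead to the same timed configuration, and the claim follows.
Otherwise $hb$ and $h(\pi b)$ are both terminal, and by Lemma~\ref{lem:sign} the
test~\eqref{eq:leaf} gives the same answer on both.

The truth of $\forall b.\,F(a,b)$ is thus invariant under $a\mapsto\pi a$, so we
may assume that all dates of~$a$ beyond~$K$ equal $K+1$. Given such an~$a$ and
any~$b$, let $\pi_i$ exchange the date of~$b_i$ with $K+2$ if that date exceeds
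$K+2$, and be the identity otherwise. Then $\pi a=a$, so $F(a,b)$ is equivalent
to $F(a,\pi b)$, and all dates of~$\pi b$ are at most $K+2$.\qed
\end{proof}

\begin{proposition}\label{prop:enum}
The cost profiles of all Nash equilibria can be enumerated in space polynomial
in $n$, $K$ and the size of the input. In particular, Problem~\ref{pb:NE} is in
\EXPSPACE.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bound} and Proposition~\ref{prop:char}, it suffices to
evaluate $\Win_x(\varepsilon,\emptyset)$ for each $x\in\{0,\dots,K\}^n$ in turn.
Do so depth first, using \eqref{eq:leaf} and~\eqref{eq:rec} with the finite
ranges of Lemma~\ref{lem:dates}. The stack holds at most $K+2$ calls. Each call
stores a timed configuration, the costs paid so far, the set of players who have
visited their targets, the set~$D$, and the current vectors $a$ and~$b$. Dates
are at most $K+2$ and costs at most $\kappa(K+2)$, so a call takes polynomially
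many bits per player. This gives the space bound, and both $n$ and~$K$ are at
most exponential in the size of the input. For Problem~\ref{pb:NE}, test the
constraints on each profile found.\qed
\end{proof}

\section{Social optimality and prices of anarchy and stability}

\subsection{The constrained-social-welfare problem}

\begin{proposition}\label{prop:SW}
Problem~\ref{pb:SW} is in \PSPACE, for symmetric and asymmetric TNGs alike.
\end{proposition}

\begin{proof}
After a history, give a player in vertex~$v$ the \emph{type} $(v,t)$, where $t$
is their target if they have not visited it yet, and $t=\bot$ otherwise. Let
$T(v,t)$ be the number of players of type $(v,t)$. This table has polynomial
size, and its initial value can be read off the input.

A \emph{step} from a table~$T$ at date~$d$ chooses a date $d'>d$, and numbers
$m(v,t,v')\in\N$ for all types $(v,t)$ and edges $(v,v')$ available at~$d'$.
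These numbers must not all be zero, and must satisfy
$\sum_{v'}m(v,t,v')\le T(v,t)$. The step transfers $m(v,t,v')$ units from entry
$(v,t)$ to entry $(v',t)$, or to $(v',\bot)$ if $v'=t$. Its cost is
\[
(d'-d)\sum_{\substack{v,t\in V\\ T(v,t)>0}}
T(v,t)\cdot\wgt(v)\Bigl(\sum_{t'\in V\cup\{\bot\}}T(v,t')\Bigr).
\]

Every round yields a step, by counting the players who take each edge, and the
cost of this step is the total paid in the round. Conversely, after any history
with table~$T$ and date~$d$, every step comes from a round. To see this, select
disjoint groups of $m(v,t,v')$ players of type $(v,t)$ to propose $(v',d')$, and
let all other players propose dates greater than~$d'$, as (A2) permits.

Hence $\SO\le y$ if, and only if, some sequence of steps of total cost at
most~$y$ leads from the initial table to one in which all players have $t=\bot$.
Until such a table is reached, each step costs at least $d'-d$, so no date
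exceeds~$y$. Guess the steps one at a time, remembering only the current table,
date and total cost. This takes nondeterministic polynomial space, and Savitch's
theorem concludes the proof.\qed
\end{proof}

\subsection{Prices of anarchy and stability}

By Lemma~\ref{lem:bound}, we can find~$\SO$ by applying
Proposition~\ref{prop:SW} to $y=0,1,\dots,nK$. We then run the enumeration of
Proposition~\ref{prop:enum}, keeping the largest and the smallest value of
$\sum_i x_i$. If no profile is found, or if $\SO=0$, we report that the prices
are undefined. Otherwise, dividing the two values by~$\SO$ gives both prices
exactly, and we compare them with the threshold. So Problem~\ref{pb:price} is in
\EXPSPACE. Together with Propositions~\ref{prop:enum} and~\ref{prop:SW}, this
proves Theorem~\ref{thm:main}.\qed

\appendix

\section{Proof of Proposition~\ref{prop:none}}\label{app:none}

The vertices are $v_1,v_2,v_3,p,q,u$. Player~1 goes from $v_1$ to~$v_2$, and
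Player~2 from $v_2$ to~$v_3$. Every vertex has a self-loop that is always
available, which gives~(A2). There are eight further edges, each available only
at the date shown:
\[
v_1\xrightarrow{1}p\xrightarrow{2}v_2,\qquad
v_1\xrightarrow{3}u\xrightarrow{4}v_2,\qquad
v_2\xrightarrow{1}q\xrightarrow{2}v_3,\qquad
v_2\xrightarrow{3}u\xrightarrow{4}v_3.
\]
Under load~$k$, the weight is $1$ in $v_1$ and~$v_3$, $5$ in~$p$, $13$ in~$q$,
$2k$ in~$u$, and $4k$ in~$v_2$.

In a Nash equilibrium both players reach their targets, by
Lemma~\ref{lem:bound}. So Player~1 gets there through $p$ or through~$u$, and
Player~2 through $q$ or through~$u$. The route through~$p$ always costs~$6$, and
the route through~$q$ always costs~$17$. A player enters $p$ (or~$q$) exactly
when their first action is $(p,1)$ (or $(q,1)$), and a deviation of the other
player cannot change that action. Each of the four pairs of routes admits a
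profitable deviation.
\begin{itemize}
\item $(p,q)$: Player~2 enters~$q$, from which $u$ is unreachable. By going
through~$u$, Player~1 pays $3+2=5<6$.
\item $(u,q)$: Player~1 does not enter~$p$, and so cannot be in~$v_2$ before
date~$4$. By going through~$u$, Player~2 pays at most $3\cdot4+4=16<17$.
\item $(u,u)$: Player~1 pays $3+4=7$, and would pay~$6$ through~$p$.
\item $(p,u)$: both players are in~$v_2$ from date~$2$ to date~$3$. Player~2
pays at least $2\cdot4+8+2=18$, and would pay~$17$ through~$q$.
\end{itemize}
So there is no Nash equilibrium.\qed

\medskip
In the last case, Player~1 adds to the load of~$v_2$ without paying for it. The
potential argument given for~\cite[Theorem~10]{GMS22} does not cover this
effect: it accounts for changes of load only at the positions that a deviating
player occupies before reaching their target. As Theorem~\ref{thm:main} shows,
the complexity bounds of~\cite{GMS22} are unaffected.

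\end{document}
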